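\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\DeclareMathOperator{\rem}{rem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a lower-boundedness criterion]{A short proof of the Duc--Hieu criterion for lower-boundedness of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 90C23}

\begin{abstract}
This paper concerns the criterion of Duc and Hieu, which decides whether a real polynomial $p$ is lower-bounded by a Sturm count of its tangency values on a sphere of infinite radius and generic center. We give a short elementary proof of the criterion, including the genericity of the admissible centers. The main step is to differentiate one algebraic relation between the center, the radius and the value of $p$. This expresses each tangency point as a rational function of its value.

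For the tangency set used in the original algorithm, the statement needs a proviso on the last variable, as two examples show. For a symmetric version of that set, we prove it without any proviso.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A polynomial $p\in\R[x_1,\dots,x_n]$ is called lower-bounded when its infimum over $\R^n$ is finite. Methods of global optimization such as \cite{Sch} take this property as a hypothesis, and Shor \cite{Shor} pointed out that it is hard to verify. It can be decided by quantifier elimination \cite{Col}, and Zeng and Xiao \cite{ZX} gave a dedicated algorithm that works with an infinitesimal. Pham \cite{Pham} characterized it by the limits of $p$ along the tangency variety, where the level sets of $p$ touch the spheres with a fixed center.

Duc and Hieu \cite{DH} turned this characterization into a root count. They consider the sphere $\|x-a\|^2=1/\varpi$, with $\varpi$ infinitesimal, and the univariate polynomial $\varphi_{p,a}$ whose roots are the values of $p$ at the non-critical tangency points on this sphere. Its Sturm sequence gives the number $v(p,a)$ of roots lying below all real numbers. The center $a$ is called T-good if distinct tangency points have distinct values. Their main result is that, for generic $a\in\R^n$,
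\begin{center}
\textit{the lower-boundedness of $p$ is equivalent to $v(p,a)=0$.}
\end{center}
It consists of the equivalence at every T-good center \cite[Theorem 5.1]{DH} and the genericity of such centers \cite[Theorem 4.4]{DH}.

The only earlier proof we know is the original one. Its first part rests on Pham's theorem and on the curve selection lemma at infinity. Its second part proceeds in five claims, through generic smoothness, the constructibility of fiber cardinalities, and an analytic implicit function theorem over Puiseux series. Claim 3 there restricts to the centers at which the local branches have distinct values, but does not show that such centers exist.

In this paper, we prove both parts directly. For the first, we minimize $p$ on the ball $\|x-a\|^2\le 1/\varpi$, which contains $\R^n$. For the second, we observe that the center, the squared radius and the value are $n+2$ polynomials in $n+1$ variables, namely the tangency point and its multiplier. They therefore satisfy a relation, and the derivatives of this relation recover the point from the value; see \eqref{eq:recover}. Beyond calculus and linear algebra, these arguments use only Sturm's theorem and the transfer of two elementary facts from $\R$ to the field of Puiseux series. No result of \cite{DH} or \cite{Pham} is assumed.

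The statement itself needs care, because \cite{DH} describes the tangency set in two inequivalent ways (Remark~\ref{rmk:readings}). We treat both, together with a third set lying between them.
\begin{itemize}
\item For the set $\Gamma$ given by the letter of \cite[Definition 3.1]{DH}, we prove \cite[Theorem 5.1]{DH} as stated.
\item For the set $\Delta$ of \cite[(3.4)]{DH}, which the algorithms use, the printed statement is false (Examples~\ref{ex:one} and~\ref{ex:two}). We prove the generic criterion whenever $p$ depends on $x_n$. This proviso cannot be dropped, and it can be met by renumbering the variables. We also give an exact criterion at every T-good center.
\item For the intermediate set $\Lambda$, which singles out no variable, we prove both parts for every non-constant $p$.
\end{itemize}

Several of the ideas come from earlier work. The Sturm count and the conjugation argument of Proposition~\ref{prop:real} are from \cite{DH}. Minimizing on large spheres and differentiating along tangency curves are used in \cite{Pham}, and balls of infinite radius are a standard device \cite{BPR}. Recovering a point by differentiating an eliminant goes back to Kronecker (see \cite{GLS}). The same computation underlies the envelope theorem and projective biduality, whose link with optimal values is explained in \cite{RS}. Our relation is a version, for the family of level sets of $p$, of the offset or Euclidean distance polynomial \cite{HW,OS}. For a fixed variety, Horobe\c{t} and Weinstein \cite{HW} showed that its degree in the squared radius counts the critical points of the distance, which is an analogue of Theorem~\ref{thm:generic}.

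Section~\ref{sec:pre} recalls the textbook facts that we need. Section~\ref{sec:tangency} defines the tangency sets and carries out the minimization. Section~\ref{sec:good} shows that generic centers are T-good, and Section~\ref{sec:main} deduces the criterion.

\section{Background and notations}\label{sec:pre}

As in \cite{DH}, $p\in\R[x]$ is a non-constant polynomial in $x=(x_1,\dots,x_n)$. Over any commutative ring, we write $\langle y,z\rangle=\sum_i y_iz_i$ and $\|y\|^2=\langle y,y\rangle$.

\subsection{Puiseux series}
Let $\F=\R\{\!\{\varpi\}\!\}$ be the field of real Puiseux series, where a series is positive if its lowest coefficient is positive. This field is real closed, with algebraic closure $\Fbar=\C\{\!\{\varpi\}\!\}$; see \cite[Chapter 2]{BPR}. Conjugating the coefficients is an automorphism $z\mapsto\bar z$ of $\Fbar$ with fixed field $\F$. Termwise differentiation $D=d/d\varpi$ is a derivation of $\Fbar$ with kernel $\C$. The element $1/\varpi$ exceeds all real numbers and is transcendental over $\R$. We call an element of $\F$ \emph{negatively infinite} if it is smaller than all real numbers.

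\begin{theorem}[{Transfer principle \cite[Chapter 2]{BPR}}]\label{thm:transfer}
A first-order sentence in the language of ordered fields, with real parameters, holds in $\R$ if and only if it holds in $\F$.
\end{theorem}

\subsection{Sturm's theorem}
Let $\varphi\in\F[t]$ be nonzero. Its Sturm sequence consists of the nonzero terms of $\varphi_0=\varphi$, $\varphi_1=d\varphi/dt$, $\varphi_{i+1}=-\rem(\varphi_{i-1},\varphi_i)$. Let $v_\varphi(c)$ be the number of sign changes of this sequence at $c\in\F$.

A nonzero $f\in\F[t]$ has a constant sign at all sufficiently negative elements of $\F$. It also has a constant sign at all sufficiently negative real numbers, given by the real polynomial that multiplies the lowest power of $\varpi$ in $f$. These two signs define $v_\varphi(-\infty_{\F})$ and $v_\varphi(-\infty)$, respectively.

\begin{lemma}\label{lm:sturm}
The number of distinct negatively infinite roots of $\varphi$ is equal to $v_\varphi(-\infty_{\F})-v_\varphi(-\infty)$.
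\end{lemma}

\begin{proof}
If $\varphi(c)\ne0$, then $v_\varphi(-\infty_{\F})-v_\varphi(c)$ counts the distinct roots in $\F$ smaller than $c$, by Sturm's theorem \cite[Theorem 2.50]{BPR}. Take $c$ real and so negative that $v_\varphi(c)=v_\varphi(-\infty)$ and $c$ lies below every root in $\F$ that is not negatively infinite.
\end{proof}

\section{Tangency points and tangency value polynomials}\label{sec:tangency}

\subsection{Tangency points over $\Fbar$}
Fix $a\in\R^n$, and let $\mathbb S$ be the set of $x\in\Fbar^n$ with $\|x-a\|^2=1/\varpi$. For $i<n$, put
\[
\Phi_i(x)=(x_i-a_i)\,\partial p/\partial x_n-(x_n-a_n)\,\partial p/\partial x_i .
\]
We consider three sets, all depending on $p$ and $a$:
\begin{align*}
\Gamma&=\{x\in\mathbb S\mid \Phi_1(x)=\dots=\Phi_{n-1}(x)=0\},\\
\Delta&=\{x\in\Gamma\mid \partial p/\partial x_n(x)\ne0\},\\
\Lambda&=\{x\in\mathbb S\mid x-a=\mu\nabla p(x)\text{ for some }\mu\in\Fbar\}.
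\end{align*}
The \emph{multiplier} $\mu$ of a point of $\Lambda$ is nonzero, since $a\notin\mathbb S$. Substitution gives $\Lambda\subset\Gamma$. A point of $\Delta$ lies in $\Lambda$, with $\mu=(x_n-a_n)/(\partial p/\partial x_n(x))$. Hence
\begin{equation}\label{eq:sets}
\Delta=\{x\in\Lambda\mid x_n\ne a_n\}\subset\Lambda\subset\Gamma .
\end{equation}

\begin{remark}\label{rmk:readings}
In \cite[Definition 3.1]{DH}, the complex zeros of $\partial p/\partial x_n$ are removed from $\Gamma$. If these are points of $\C^n$, as in the proof of \cite[Lemma 3.5]{DH}, then all of $\Gamma$ remains, because $\mathbb S\cap\C^n=\emptyset$. Formula (3.4), the genericity proof and the algorithms of \cite{DH} remove the zeros in $\Fbar^n$, which leaves $\Delta$.
\end{remark}

The next proposition takes the place of the theory of asymptotic tangency values.

\begin{proposition}\label{prop:min}
If $p$ is not lower-bounded, then $p(x)$ is negatively infinite for some $x\in\Lambda\cap\F^n$.
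\end{proposition}

\begin{proof}
By compactness and Lagrange's rule, the following sentence holds in $\R$: for each $r>0$, the polynomial $p$ has a minimizer $x$ on the ball $\|x-a\|^2\le r$, and either $\nabla p(x)=0$, or $\|x-a\|^2=r$ and $x-a=\mu\nabla p(x)$ for some $\mu$. By Theorem~\ref{thm:transfer}, it holds in $\F$.

Take $r=1/\varpi$. The ball then contains $\R^n$, so the minimum $p(x)$ is negatively infinite. In particular $p(x)\notin\C$, and thus $\langle\nabla p(x),Dx\rangle=D(p(x))\ne0$. Therefore $\nabla p(x)\ne0$, and $x\in\Lambda$.
\end{proof}

\subsection{Tangency value polynomials}
From now on, $S$ is one of the sets $\Delta$, $\Lambda$, $\Gamma$.

\begin{definition}
When $p(S)$ is finite, we put
\[
\varphi_S(t)=\prod_{\lambda\in p(S)}(t-\lambda),\qquad
v_S(p,a)=v_{\varphi_S}(-\infty_{\F})-v_{\varphi_S}(-\infty).
\]
\end{definition}

Every automorphism of $\Fbar$ over $\R(\varpi)$, and conjugation in particular, permutes $S$ and $p(S)$. So $\varphi_S$ has coefficients in $\R(\varpi)\subset\F$, and $v_S(p,a)$ makes sense. The polynomial $\varphi_{p,a}$ computed in \cite{DH} is $\varphi_\Delta$ up to a nonzero factor in $\R(\varpi)$. Such a factor does not affect sign changes, so $v(p,a)=v_\Delta(p,a)$.

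The following fact shows that $v_\Delta$ and $v_\Lambda$ are defined at every center. The proofs of Theorems~\ref{thm:generic} and~\ref{thm:main} do not use it.

\begin{proposition}\label{prop:finite}
The set $p(\Lambda)$, and hence $p(\Delta)$, is finite.
\end{proposition}

\begin{proof}
Let $x\in\Lambda$ have multiplier $\mu$. Applying $D$ to $\|x-a\|^2=1/\varpi$ gives
\begin{equation}\label{eq:mult}
2\mu\,D(p(x))=-\varpi^{-2}.
\end{equation}
So $p(\Lambda)$ misses the infinite set $\C$. By Chevalley's theorem \cite[Chapter 1]{BPR}, the image of an algebraic subset of $\Fbar^{n+1}$ under a polynomial function is finite or cofinite. Apply this to the set of pairs $(x,\mu)$.
\end{proof}

\section{T-good centers}\label{sec:good}

\subsection{Definition and a consequence}

\begin{definition}
The center $a$ is \emph{T-good on $S$} if $S$ is finite and $p$ is injective on $S$.
\end{definition}

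Whenever $\varphi_S$ is defined, this is the condition $\sharp\,p(S)=\sharp\,S$ of \cite[Definition 4.1]{DH}.

\begin{proposition}\label{prop:real}
If $a$ is T-good on $S$, then each root of $\varphi_S$ in $\F$ is the value of $p$ at a point of $S\cap\F^n$.
\end{proposition}

\begin{proof}
If $x\in S$ and $p(x)\in\F$, then $\bar x\in S$ and $p(\bar x)=p(x)$. Hence $\bar x=x$.
\end{proof}

\subsection{Genericity}

\begin{theorem}\label{thm:generic}
There is a nonempty Zariski open set $U\subset\R^n$ such that every $a\in U$ is T-good on $\Lambda$, and hence on $\Delta$. If $p$ depends on $x_n$, then moreover $\Delta=\Lambda$ for every $a\in U$.
\end{theorem}

\begin{proof}
Regard $x_1,\dots,x_n,\mu$ as indeterminates, and put
\[
A=x-\mu\nabla p,\qquad R=\|x-A\|^2 .
\]
At a point of $\Lambda$ and its multiplier, $(A,R)$ takes the value $(a,1/\varpi)$. For $G$ in $\R[u_1,\dots,u_n,r,t]$, write $G^*=G(A,R,p)\in\R[x,\mu]$. Any $n+2$ polynomials in $n+1$ variables are algebraically dependent, so we may choose a nonzero $Q$ of least degree with $Q^*=0$. Denote its partial derivatives by $Q_{u_i}$, $Q_r$, $Q_t$.

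\smallskip
{\bf Claim 1:} \emph{In $\R[x,\mu]$, we have $Q_r^*\ne0$ and}
\begin{equation}\label{eq:key}
Q_{u_i}^*=2(x_i-A_i)\,Q_r^*\quad(i=1,\dots,n),\qquad Q_t^*=-2\mu\,Q_r^* .
\end{equation}

Since $x-A=\mu\nabla p$, we have $dR=2\mu\,dp-2\sum_i(x_i-A_i)\,dA_i$. Differentiating $Q^*=0$ therefore gives
\[
\sum_{i=1}^n\big(Q_{u_i}^*-2(x_i-A_i)Q_r^*\big)\,dA_i+\big(Q_t^*+2\mu Q_r^*\big)\,dp=0 .
\]
The forms $dA_1,\dots,dA_n,dp$ are linearly independent over $\R(x,\mu)$, because at $\mu=0$ the Jacobian determinant of $(A,p)$ is the nonzero polynomial
\[
\det\begin{pmatrix}I_n&-\nabla p\\ (\nabla p)^{T}&0\end{pmatrix}=\|\nabla p\|^2 .
\]
This proves \eqref{eq:key}. If $Q_r^*$ were zero, then \eqref{eq:key} would give $G^*=0$ for every first partial derivative $G$ of $Q$. All these derivatives would vanish by minimality of the degree. Then $Q$ would be a nonzero constant, contrary to $Q^*=0$.

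\smallskip
Let $j$ be the largest index such that $p$ depends on $x_j$, and put $h=Q_r^*\cdot\partial p/\partial x_j$. By Claim 1, $h$ is a nonzero polynomial.

\smallskip
{\bf Claim 2:} \emph{There is a nonempty Zariski open set $U\subset\R^n$ such that $h(x,\mu)\ne0$ whenever $a\in U$ and $x\in\Lambda$ has multiplier $\mu$.}

Choose a nonzero $P\in\R[u,r,t]$ of least degree with $P(A,R,h)=0$. As $h\ne0$, minimality shows that $t$ does not divide $P$, that is, $P(u,r,0)\ne0$. Hence the Zariski open set
\[
U=\{a\in\R^n\mid P(a,r,0)\ne0\text{ in }\R[r]\}
\]
is nonempty. For $a$, $x$, $\mu$ as in the claim, $P(a,1/\varpi,h(x,\mu))=0$. On the other hand $P(a,1/\varpi,0)\ne0$, since $1/\varpi$ is transcendental over $\R$. Thus $h(x,\mu)\ne0$.

\smallskip
Now let $a\in U$ and $x\in\Lambda$. By Claim 2 we have $Q_r(a,1/\varpi,p(x))\ne0$, so \eqref{eq:key} yields
\begin{equation}\label{eq:recover}
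x_i=a_i+\frac{Q_{u_i}(a,1/\varpi,p(x))}{2\,Q_r(a,1/\varpi,p(x))},\qquad i=1,\dots,n .
\end{equation}
Hence $p$ is injective on $\Lambda$. As $\mu\ne0$, the last identity in \eqref{eq:key} shows that $p(x)$ is a simple root of $Q(a,1/\varpi,t)$, so $\Lambda$ is finite. Finally, if $j=n$, then Claim 2 also gives $\partial p/\partial x_n(x)\ne0$, that is, $x\in\Delta$.
\end{proof}

\begin{example}
For $p=x_1-x_2$, we have $A=(x_1-\mu,x_2+\mu)$ and $R=2\mu^2$, and we may take $Q=(t-u_1+u_2)^2-2r$. Formula \eqref{eq:recover} reads
\[
x=a+\tfrac12\big(p(x)-a_1+a_2\big)(1,-1).
\]
\end{example}

\section{The criterion for lower-boundedness}\label{sec:main}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
Let $a\in\R^n$ be T-good on $S$, and consider the statements:
\begin{itemize}
\item[\rm(i)] $p$ is lower-bounded;
\item[\rm(ii)] $v_S(p,a)=0$;
\item[\rm(iii)] $p$ is lower-bounded on the hyperplane $x_n=a_n$.
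\end{itemize}
If $S=\Lambda$ or $S=\Gamma$, then {\rm(i)} is equivalent to {\rm(ii)}. If $S=\Delta$, then {\rm(i)} is equivalent to the conjunction of {\rm(ii)} and {\rm(iii)}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:sturm}, (ii) says that $\varphi_S$ has no negatively infinite root.

Suppose that $p\ge\gamma$ on $\R^n$, with $\gamma\in\R$. Then (iii) holds, and $p\ge\gamma$ on $\F^n$ by Theorem~\ref{thm:transfer}. By Proposition~\ref{prop:real}, every root of $\varphi_S$ in $\F$ is at least $\gamma$, so (ii) holds.

Suppose that $p$ is not lower-bounded. Proposition~\ref{prop:min} gives $x\in\Lambda\cap\F^n$ with $p(x)$ negatively infinite. If $x\in S$, then (ii) fails. Otherwise $S=\Delta$ and $x_n=a_n$, by \eqref{eq:sets}. In that case (iii) fails, since a real lower bound on the hyperplane would remain valid over $\F$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $a$ in a nonempty Zariski open subset of $\R^n$, the polynomial $p$ is lower-bounded if and only if $v_\Lambda(p,a)=0$. If $p$ depends on $x_n$, then for the same centers $p$ is lower-bounded if and only if $v(p,a)=0$.
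\end{corollary}

\begin{proof}
Take $U$ from Theorem~\ref{thm:generic}, and apply Theorem~\ref{thm:main} with $S=\Lambda$. If $p$ depends on $x_n$, then $\Delta=\Lambda$ for $a\in U$, so $v(p,a)=v_\Lambda(p,a)$.
\end{proof}

\subsection{The role of the last variable}
The following examples show that neither of the provisos attached to $\Delta$ can be omitted.

\begin{example}\label{ex:one}
If $p$ does not depend on $x_n$, then $\Delta=\emptyset$. Every center is then T-good on $\Delta$, with $\varphi_\Delta=1$ and $v(p,a)=0$, whether or not $p$ is lower-bounded. So the test $v(p,a)=0$ gives the wrong answer at all centers for $p=x_1\in\R[x_1,x_2,x_3]$. Passing to $\Gamma$ does not help for this polynomial: $\Gamma=\{x\in\mathbb S\mid x_3=a_3\}$ and $p(\Gamma)=\Fbar$, so $\varphi_\Gamma$ is never defined.
\end{example}

\begin{example}\label{ex:two}
Let $p=x_1+x_2^2+x_2^3+x_2^4\in\R[x_1,x_2]$ and $a=(0,0)$. The multiplier of $x\in\Lambda$ is $x_1$. If $x,y\in\Lambda$ and $p(x)=p(y)$, then $x_1=y_1$ by \eqref{eq:mult}. The equation of $\mathbb S$ gives $x_2^2=y_2^2$, and $p(x)=p(y)$ then gives $x_2^3=y_2^3$. Hence $x=y$. By Proposition~\ref{prop:finite}, $a$ is T-good on $\Lambda$ and on $\Delta$.

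A point $x\in\Delta\cap\F^2$ satisfies $x_1(2+3x_2+4x_2^2)=1$. Thus $x_1>0$ and
\[
p(x)=x_1+x_2^2(1+x_2+x_2^2)>0 .
\]
Proposition~\ref{prop:real} and Lemma~\ref{lm:sturm} give $v(p,a)=0$, although $p(x_1,0)=x_1$ is not lower-bounded. So (iii) is needed in Theorem~\ref{thm:main} for $S=\Delta$, even when $p$ depends on $x_n$. Here $\Delta$ misses the point $(-\varpi^{-1/2},0)$ of $\Lambda$.
\end{example}

\section*{Conclusions and Discussion}

The criterion of Duc and Hieu follows from one minimization over a ball of infinite radius and from the formula \eqref{eq:recover}, which recovers a tangency point from its value.

The proof also suggests a small change to their algorithm. Eliminating $x$ and $\mu$ from
\[
x-a=\mu\nabla p(x),\qquad \varpi\|x-a\|^2=1,\qquad p(x)=t
\]
and taking the square-free part gives $\varphi_\Lambda$. This system has as many equations and unknowns as the one in \cite[(3.6)]{DH}. By Theorem~\ref{thm:main}, the resulting test is correct at every center that is T-good on $\Lambda$. We have not compared the running times of the two versions.

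\end{document}
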